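# A large neighborhood interior point algorithm for block-angular and fixed-depth multistage semidefinite optimization with iteration complexity polylogarithmic in the number of scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider semidefinite optimization problems organized along a rooted tree, such as block-angular problems and two-stage or multistage stochastic programs. Each leaf, or scenario, carries a matrix inequality of order at most $k$. There are $T$ levels of linking variables, with at most $d_t$ variables at each node of level $t$. The classical iteration bound is proportional to $\sqrt n$, where $n$ is the total order of the inequalities, and so grows with the square root of the number of scenarios.

For every fixed $T$ we give a deterministic large-update algorithm which, started from a feasible point $(X^0,y^0,S^0)$ in a fixed negative infinity neighborhood, reaches duality gap $\epsilon$ after
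$$O\Big(\sqrt{k\,d_1\cdots d_T}\;\log^{(3T+1)/2}n\;\log\frac{n\,\mathrm{Tr}(X^0S^0)}{\epsilon}\Big)$$
Newton steps. The outer iterates lie in a large neighborhood, while the inner iterates are only required to be dual feasible. The steps are taken in a lifted space, in exact arithmetic. The cost of one step is linear in the number of scenarios and polynomial in $k$, the $d_t$ and $\log n$.

**Keywords:** interior point methods, large neighborhood, semidefinite optimization, stochastic programming, block-angular structure.

## 1 Introduction

Since the work of Nesterov and Nemirovskii [13] and Alizadeh [2], Interior Point Methods (IPMs) have been known to solve a semidefinite optimization (SDO) problem of order $n$ in $O(\sqrt n\log\frac1\epsilon)$ iterations. For a long time, path-following methods attained this bound only in a small neighborhood of the central path, although large neighborhoods are preferred in computation. Peng, Roos and Terlaky [14] narrowed the difference. Ai and Zhang [1] removed it for monotone linear complementarity problems. Li and Terlaky [11] removed it for SDO, by measuring proximity with the Frobenius norm of the positive part of a symmetric matrix.

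These results show that a large neighborhood need not be slower than a small one. One would also like to know when the extra room makes an algorithm faster. For linear optimization (LO), Lee and Sidford [10] used nonuniform complementarity products to obtain $\tilde O(\sqrt m)$ iterations, where $m$ is the number of equations. Song and Zhang [15] recently obtained a bound of this order for SDO.

Neither result removes the dependence on the number $N$ of scenarios in a stochastic program. Each scenario brings its own variables, so both $m$ and $n$ grow linearly with $N$. The decomposition IPMs of Zhao [19] for two-stage LO and of Mehrotra and Özevin [12] for two-stage SDO have iteration bounds that grow at least as $\sqrt N$. Methods for small treewidth [4, 7, 18] make the iterations cheap but keep the factor $\sqrt n$ in their number. Nesting a cutting plane method [17] avoids the polynomial dependence on $N$, at a price of order $d_t$ on level $t$, where one would expect $\sqrt{d_t}$ from an IPM.

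In this paper we show that, for trees of fixed depth, $n$ can be replaced by $k\,d_1\cdots d_T$ up to logarithmic factors. If every node of level $t$ has $b_t$ children and every leaf has order $k$, then $n=k\,b_1\cdots b_T$. Thus each branching number is replaced by the number of variables at the branching node. For two-stage problems with $d$ first-stage variables the factor is $\sqrt{dk}\log^2n$. We are not aware of an earlier bound of this kind when the scenarios have arbitrary local variables, even for two-stage LO.

The algorithm follows the minimizers of a new convex potential. To each inner node we attach an ellipsoid of displacements of its variables, together with a linear response of its subtree. Each leaf measures how far these displacements exceed its slack matrix, using the Frobenius norms of $O(\log n)$ positive parts. Its barrier weight grows with this measure, while the total weight stays $O(n)$. Two estimates for a single leaf, Lemmas 5.3 and 5.4, then show that a perturbation is amplified by only $\tilde O(\sqrt{d_t})$ as it passes level $t$. Neither estimate loses a power of $k$.

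Several ingredients come from earlier work. The proximity measure is that of [1, 11]. Adaptive weights and the use of a mixed norm follow [10]. Inscribed ellipsoids are studied in [9] and are combined with linear decision rules in [20]. Matrix-fractional bounds on ellipsoidal perturbations are standard in robust optimization [3]. The exponential of a barrier goes back to Iri and Imai [8], positive parts at a range of thresholds appear in Frenkel's formula [6], and Lemma 3.2 is a compatibility argument in the manner of [5, 13].

Section 2 describes the problem. Section 3 recalls the neighborhoods and defines the potential. Section 4 presents the search direction and the algorithm, and Section 5 proves the complexity bound. Section 6 gives conclusions.

### 1.1 Notations

- $\mathcal S^k$ is the space of symmetric $k\times k$ matrices, and $A^+$ is the positive part of $A\in\mathcal S^k$.
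- $\|A\|$ and $\|A\|_F$ are the spectral and the Frobenius norm.
- $\pm A\preceq B$ means $-B\preceq A\preceq B$. It implies $\|A\|_F\le\|B\|_F$, since $\mathrm{Tr}((B-A)(B+A))\ge0$.
- For nodes of a tree, $u\le v$ means that $u$ lies in the subtree rooted at $v$. The letter $j$ always denotes a leaf.
- Dots denote derivatives along the straight line in the direction under discussion.
- $a\lesssim b$ means $a=O(b)$. Implied constants depend only on $T$ and on the neighborhood parameter $\tau$.

## 2 Semidefinite Optimization Problem

Fix a rooted tree with $N$ leaves, in which every path from the root to a leaf has between $1$ and $T$ inner nodes. The coordinates of $y\in\mathcal R^m$ are partitioned among the nodes. An inner node $v$ owns $d_v\ge1$ coordinates, and a leaf may own any number. We consider
$$(\mathcal D)\qquad \max\ b^Ty\quad\text{s.t.}\quad S_j=C_j-\mathcal A_jy\succeq0\quad\text{for all leaves }j,$$
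$$(\mathcal P)\qquad \min\ \sum_j\mathrm{Tr}(C_jX_j)\quad\text{s.t.}\quad\sum_j\mathcal A_j^*X_j=b,\quad X_j\succeq0 .$$
The linear map $\mathcal A_j:\mathcal R^m\to\mathcal S^{k_j}$ depends only on the coordinates owned by $j$ and its ancestors. We write $X$, $S$ and $\mathcal A$ for the block-diagonal aggregates and assume that $\mathcal A$ is injective. Put
$$n=\sum_jk_j\ge2,\qquad n_*=\max_j\ k_j\prod_{v>j}d_v,\qquad q=T+1 .$$
Injectivity gives $d_v\le n^2$.

For $T=1$, problem $(\mathcal D)$ is a two-stage stochastic program and $(\mathcal P)$ is a block-angular problem with linking equations. In a multistage model, the constraints of an inner node are placed in an additional leaf below it. LO is the case of diagonal data.

Let $\mathcal Y_v$ be the space of vectors supported on the coordinates owned by nodes $u\le v$. Then $\mathcal A_j\mathcal Y_v=0$ unless $j\le v$. For a positive definite form $Q$ on $\mathcal Y_v$, let $Q/v$ be its Schur complement on the coordinates of $v$:
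$$z^T(Q/v)z=\min\{Q(x,x):x\in\mathcal Y_v,\ x_v=z\}.$$

## 3 Neighborhood and Potential

For a strictly feasible point let $\mu_g=\mathrm{Tr}(XS)/n$. The small neighborhood $\mathcal N_F(\vartheta)$, $0<\vartheta<1$, is defined by $\|S^{1/2}XS^{1/2}-\mu_gI\|_F\le\vartheta\mu_g$. The large neighborhood $\mathcal N_\infty^-(1-\tau)$ is defined by $\lambda_{\min}(XS)\ge\tau\mu_g$. We fix $0<\tau\le1/(25q)$. The neighborhood $\mathcal N(\tau_1,\tau_2,\eta)$ of [11] is contained in $\mathcal N_\infty^-(1-\tau)$ whenever $\tau\le\tau_2$.

Our bound is impossible inside the small neighborhood. The following example is elementary; see [16] for deeper lower bounds.

**Proposition 3.1** *There are problems with $T=1$ and $n_*=2$ on which every polygonal path in $\mathcal N_F(\vartheta)$ from $\mu_g=1$ to $\mu_g=\frac12$ has $\Omega(N^{1/4})$ segments.*

**Proof.** Let $y$ be a scalar, $S_j=\mathrm{diag}(y,1-y)$ and $b=-N$. The diagonal of the average of the $X_j$ has the form $(x+1,x)$, and $2\mu_g=x+y$. We may assume $\mu_g\le1$ along the path, so $0<x\le2$. The difference $f=(x+1)y-x(1-y)$ of the two average products is $O(N^{-1/2})$ in $\mathcal N_F(\vartheta)$.

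On a segment with increments $x',y'$, the function $f$ is quadratic with leading coefficient $2x'y'$. Hence $x'y'=O(N^{-1/2})$. Since $y=(x+f)/(1+2x)$, we have $|x'|/25\le|y'|\le|x'|$ up to errors $O(N^{-1/2})$. Thus $\mu_g$ changes by $O(N^{-1/4})$ on each segment. ■

### 3.1 Scaling Procedure

Let $(X^0,y^0,S^0)\in\mathcal N_\infty^-(1-\tau)$ be the current outer iterate. By a congruence in each block and a scaling of $b$, we may assume that $S^0=I$ and $\mathrm{Tr}X^0=1$. Then $X^0\succeq(\tau/n)I$. Put $\varrho=1+400qn^2/\tau$, replace $S_j$ by
$$\mathrm{diag}\big(S_j,\ (\varrho I-S_j)/(\varrho-1)\big),\tag{3.1}$$
and pad $X^0$ with zeros. We keep the names $S_j,\mathcal A_j,k_j$ for the enlarged data, while $n$ and $n_*$ retain their original values. Now $\sum_jk_j=2n$ and
$$S(y^0)=I,\qquad b=\mathcal A^*X^0,\qquad S(y)\succeq0\ \Rightarrow\ S(y)\preceq\varrho I .$$
Finally, let $Q^0(x,x)=\|\mathcal Ax\|_F^2$. We rescale the coordinates of each inner node $v$ by a scalar so that $\det(Q^0/v)=1$. Rescaling one node does not affect the Schur complements of the others.

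### 3.2 The Potential

Let $p=\Theta(\log n)$ be an even integer, with a constant factor large enough for Lemma 5.2. Put
$$\alpha=1-1/p,\qquad c=32q,\qquad\beta_\ell=1+\ell/p,\qquad\gamma_\ell=2^{\ell-p/2}\quad(\ell=1,\dots,p).$$
The *lifted variable* $\zeta$ consists of $y$ and the following components.

- For each inner node $v$, a matrix $E_v$ with $d_v$ columns in $\mathcal Y_v$. Its rows owned by $v$ form a lower triangular matrix $Z_v$.
- For each leaf $j$ and each column $x_a$ of the matrices $E_v$, $v>j$, a square matrix $L_{ja}$ with $L_{ja}+L_{ja}^T=\mathcal A_jx_a$.
- For each leaf $j$, matrices $\Sigma_{j1},\dots,\Sigma_{jp}\in\mathcal S^{k_j}$ and a scalar $\sigma_j$.

We drop the index $j$ when a single leaf is considered. Define
$$V=S^\alpha,\qquad M=\sum_aL_aV^{-1}L_a^T,\qquad R_\ell=\beta_\ell V-M+\Sigma_\ell,\qquad\Delta=\sigma-\sum_\ell\gamma_\ell^2\|\Sigma_\ell\|_F^2 .$$
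The domain is given by $S\succ0$, $R_\ell\succ0$, $\Delta>0$ at every leaf, and $\mathrm{diag}(Z_v)>0$ at every inner node. Suitable matrices $\Sigma_\ell$ exist exactly when
$$\sigma>\sum_\ell\gamma_\ell^2\,\big\|[M-\beta_\ell V]^+\big\|_F^2,$$
so $\sigma$ bounds a proximity measure of the type used in [11].

Each node receives a barrier and a parameter:
$$\Phi_j=-\sum_\ell\log\det R_\ell-p\log\det S-pk\log\Delta,\quad\nu_j=3pk;\qquad\Phi_v=-\log\det Z_v,\quad\nu_v=d_v .$$
We also use
$$P=\sum_\ell R_\ell^{-1},\qquad\theta_\ell^2=\frac{\Delta}{2pk\gamma_\ell^2},\qquad B=-\ddot V,\qquad Y_a=L_aV^{-1},\qquad J_a=\dot L_a-Y_a\dot V .$$
Differentiation gives
$$\dot M=\sum_a\big(\dot L_aY_a^T+Y_a\dot L_a^T-Y_a\dot VY_a^T\big),\qquad\ddot M=\sum_a\big(2J_aV^{-1}J_a^T+Y_aBY_a^T\big),\tag{3.2}$$
$$\ddot\Phi_j=\sum_\ell\Big(\|R_\ell^{-1/2}\dot R_\ell R_\ell^{-1/2}\|_F^2+\mathrm{Tr}\,R_\ell^{-1}(\beta_\ell B+\ddot M)+\frac{\|\dot\Sigma_\ell\|_F^2}{\theta_\ell^2}\Big)+p\|S^{-1/2}\dot SS^{-1/2}\|_F^2+pk\frac{\dot\Delta^2}{\Delta^2}.\tag{3.3}$$

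**Lemma 3.2** *For every node $v$, the function $\Phi_v$ is a convex barrier with $\dot\Phi_v^2\le\nu_v\ddot\Phi_v$ and $|\dddot\Phi_v|\lesssim\ddot\Phi_v^{3/2}$.*

The proof is in Appendix A.

Let $t_v=1$ for all nodes, except that the root may have a value $t\in(0,1]$. The potential is
$$F=\sum_jF_j,\qquad F_j=k_j(\psi_j+\varphi_j),\qquad\varphi_j=\sum_{v\ge j}\frac{t_v\Phi_v}{\nu_v},\qquad\psi_j=\kappa_j\sigma_j^c\,e^{\varphi_j}.$$
The constants $\kappa_j>0$ are chosen in Section 4. The *weights* are
$$W_j=k_j(1+\psi_j),\qquad W_v=\sum_{j\le v}W_j,\qquad W=\sum_jW_j,\qquad\omega_v=t_vW_v/\nu_v .$$
In this notation
$$\dot F=\sum_jck_j\psi_j\frac{\dot\sigma_j}{\sigma_j}+\sum_v\omega_v\dot\Phi_v,\tag{3.4}$$
where the second sum runs over all nodes.

For a direction $h$, put $\|h\|_\zeta^2=\ddot F$ and
$$\|h\|_v^2=\frac1{W_v}\sum_{j\le v}W_j\ddot\varphi_j,\qquad\|h\|_\star=\max_v\Gamma_v\|h\|_v .$$
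Here $\Gamma_j=\sqrt{pk_j}$ at a leaf. At an inner node, $\Gamma_v=p^{3/2}\sqrt{d_v/t_v}\,\max_u\Gamma_u$, where $u$ runs over the children of $v$. Thus
$$1\le\Gamma_v\le\Gamma/\sqrt t,\qquad\text{where }\ \Gamma:=p^{(3T+1)/2}\sqrt{2n_*}.$$

**Lemma 3.3** *The Hessian of $F$ is positive definite, and the following hold at every point $\zeta$ of the domain.*

*(i) $\frac12W_j\|h\|_j^2\le\ddot F_j\lesssim W_j\|h\|_j^2$. Moreover, $\dot\varphi_j$, $\dot\sigma_j/\sigma_j$ and $\dot\psi_j/\psi_j$ are $O(\|h\|_j)$.*

*(ii) If $\|e\|_\star$ is below a suitable constant, then $\zeta+e$ is in the domain. The weights and the norms at $\zeta+e$ and $\zeta$ differ by factors $1+O(\|e\|_\star)$, and*
$$\big|(\nabla^2F_j(\zeta+e)-\nabla^2F_j(\zeta))[h,h']\big|\lesssim\|e\|_\star W_j\|h\|_j\|h'\|_j .$$

**Proof.** Let $s=\dot\sigma/\sigma$ and $g=\dot\psi/\psi=cs+\dot\varphi$. Then
$$\ddot F_j=k\psi(g^2-cs^2)+W_j\ddot\varphi .\tag{3.5}$$
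Lemma 3.2 and the Cauchy–Schwarz inequality give $\dot\varphi^2\le q\ddot\varphi$. Hence $cs^2=(g-\dot\varphi)^2/c\le g^2+\ddot\varphi/2$, which proves the lower bound in (i). From the definition of $\Delta$,
$$|s|\le\frac{|\dot\Delta|}{\Delta}+2\Big(\sum_\ell\frac{\gamma_\ell^2\|\dot\Sigma_\ell\|_F^2}{\Delta}\Big)^{1/2},$$
so $s^2\le9\ddot\varphi$ by (3.3). The rest of (i) follows. If $\ddot F=0$, then (3.2) and (3.3) show that all $\dot S,\dot L_a,\dot\Sigma_\ell,\dot\sigma$ vanish. Since $\mathcal A$ is injective, $h=0$.

For (ii), every node satisfies $\nabla^2\Phi_v[e,e]\le(\nu_v/t_v)\|e\|_v^2\le3\|e\|_\star^2$. By Lemma 3.2 and the Dikin ellipsoid theorem [13, Theorem 2.1.1], the point $\zeta+e$ is in the domain, and each $\nabla^2\Phi_v$ changes by a factor $1+O(\|e\|_\star)$ along the segment. By (i), so do $\sigma_j$ and $\psi_j$. Consequently the linear forms $s$ and $g$ change by $O(\|e\|_\star\|h\|_j)$. Substitution in the bilinear form of (3.5) completes the proof. ■

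Since $W_v\ge1$, part (i) also gives
$$\|h\|_\star\lesssim\Gamma t^{-1/2}\|h\|_\zeta,\qquad\|h\|_\zeta\lesssim\sqrt W\,\|h\|_\star .\tag{3.6}$$

## 4 Search Direction

The algorithm minimizes functions $\Psi$ of two kinds.

- In a *free subproblem*, $t=1$ and $\Psi=F-(\mathcal A^*\bar X)^Ty$, where $\bar X\succeq0$ and $\mathrm{Tr}\bar X\le\varrho$.
- In the *frozen subproblem* of a node $v$, we fix $y=y^0$ and take $\Psi=F$, built on the subtree of $v$ alone. The ancestors of $v$ contribute neither columns nor barriers, and $v$ plays the role of the root.

A minimizer of $\Psi$ is called a *center*. The search direction is the solution $h$ of
$$\nabla^2F(\zeta)\,h=-\nabla\Psi(\zeta),\tag{4.1}$$
and we always take the full step.

Each point has the primal estimate $X_j(\zeta)=-\omega_j\nabla_{S_j}\Phi_j$. It also defines the quadratic forms
$$\langle L,L\rangle_j=\mathrm{Tr}(P_jLV_j^{-1}L^T),\qquad\mathcal Q_j(U)=\min_{L+L^T=U}\langle L,L\rangle_j,\qquad Q(x,x)=2\sum_j\omega_j\mathcal Q_j(\mathcal A_jx).$$

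*Starting a leaf.* In the frozen subproblem of a leaf, $S=I$ and $M=0$. Take $\Delta=1$ and $\Sigma_\ell=s_\ell I$, where $s_\ell>0$ solves $s_\ell(\beta_\ell+s_\ell)=\theta_\ell^2$. Then $1\le\sigma\le\frac32$. Choose $\kappa_j$ so that $3c\psi=(1+\psi)\sigma$ at this point. By (3.4) the point is then a center. Since $I\preceq R_\ell\preceq(2+2^{p/2})I$, we have $|\log\kappa_j|\le p+O(1)$.

*Activating an inner node $v$.* Suppose that the frozen subproblems of the children of $v$ have been solved to high accuracy. Compute $Q$ and $W_v$ from their current points, and let $t_0>0$ be small. Choose $Z_v$ by the Cholesky factorization
$$Z_vZ_v^T=\frac{t_0W_v}{d_v}(Q/v)^{-1}.\tag{4.2}$$
Extend each column of $Z_v$ to the vector $x_a\in\mathcal Y_v$ that minimizes $Q$. Let $L_{ja}$ attain $\mathcal Q_j(\mathcal A_jx_a)$.

To *follow* a family of centers means to alternate one step (4.1) with one update of the parameter, the last update being shortened to meet the end value. We then perform $O(1+\log\log(n+1))$ additional Newton steps. In the algorithm, $\delta>0$ is a small constant and $t_0=n^{-O(1)}$.

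---

**Algorithm 1** Large-update IPM for tree-structured SDO

**Input:** a precision $\epsilon>0$ and a point $(X^0,y^0,S^0)\in\mathcal N_\infty^-(1-\tau)$.

**while** $\mathrm{Tr}(X^0S^0)>\epsilon$ **do**

(1) Scale the problem as in Section 3.1 and start all leaves.

(2) Treat the inner nodes in order of increasing height, with nodes of equal height treated simultaneously. Activate the node. Follow its frozen centers from $t=t_0$ to $t=1$, multiplying $t$ by $1+\delta/(\Gamma(1+p\sqrt t))$ in each update.

(3) Set $\hat X=X(\zeta)$. Follow the free centers for $\bar X=\lambda\hat X$ from $\lambda=1$ to $\lambda=t_0$, dividing $\lambda$ by $1+\delta/\Gamma$ in each update.

(4) Follow the free centers for $\bar X=\lambda X^0$ from $\lambda=t_0$ to $\lambda=5qn^2$, multiplying $\lambda$ by $1+\delta/\Gamma$ in each update.

(5) Project $X(\zeta)$ onto $\{X:\mathcal A^*X=\lambda b\}$ in the norm $\|S^{1/2}(\cdot)S^{1/2}\|_F$. Let $X'$ and $X''$ be the diagonal blocks of the result that correspond to the two parts of (3.1).

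(6) Take $(X'-X''/(\varrho-1))/\lambda$, the current $y$ and its original slack as the new $(X^0,y^0,S^0)$, and undo the scaling.

**end while**

---

System (4.1) is larger than the usual Newton system, but it has the same tree structure. Assign the entries of $y$ and of the $E_v$ to the nodes that own their rows. Assign $\sigma_j$, the $\Sigma_{j\ell}$ and the skew parts of the $L_{ja}$ to leaf $j$. By injectivity a leaf owns at most $k_j^2$ coordinates. Hence $F_j$ involves only $\mathrm{poly}(k_j,\max_vd_v,p)$ variables, all assigned to the path from $j$ to the root. Elimination from the leaves upward creates no fill outside these paths. One step therefore costs $N\cdot\mathrm{poly}(\max_jk_j,\max_vd_v,\log n)$ operations and one eigenvalue decomposition per leaf.

## 5 Complexity Analysis

We first describe the centers. Next we bound the inverse Hessian in the norm $\|\cdot\|_\star$. Finally we count the steps. In Lemmas 5.1–5.5, all quantities are evaluated at a center of a free or frozen subproblem.

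### 5.1 Properties of the Centers

By (3.4), stationarity in $\Sigma_\ell$ and $\sigma$ reads
$$R_\ell^{-1}=\Sigma_\ell/\theta_\ell^2,\qquad3c\psi=(1+\psi)\,\sigma/\Delta .\tag{5.1}$$
In particular $\Sigma_\ell\succ0$, $\psi\ge1/(3c)$ and $1\le\sigma/\Delta\le3c$. Therefore
$$\sum_\ell\mathrm{Tr}(R_\ell^{-1}\Sigma_\ell)=\sum_\ell\frac{\|\Sigma_\ell\|_F^2}{\theta_\ell^2}=2pk\Big(\frac\sigma\Delta-1\Big)\lesssim pk .\tag{5.2}$$

**Lemma 5.1** *(i) For each inner node $v$, the columns of $E_v$ have $Q$-Gram matrix $\omega_vI$. They are $Q$-orthogonal to every $x\in\mathcal Y_v$ with $x_v=0$.*

*(ii) $W\le4n$, $X(\zeta)\succeq\frac13S^{-1}$ and $\mathrm{Tr}(X(\zeta)S)\le4qn$.*

*(iii) $(6\varrho)^{-1}I\preceq S\preceq\varrho I$. In a free subproblem, $\mathcal A^*X(\zeta)=\mathcal A^*\bar X$.*

**Proof.** Stationarity in the skew part of $L_{ja}$ says that $L_{ja}$ attains $\mathcal Q_j(\mathcal A_jx_a)$. Stationarity in $E_v$ then becomes
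$$\sum_aQ(x_a,\dot x_a)=\omega_v\mathrm{Tr}(Z_v^{-1}\dot Z_v),$$
where $x_a$ runs over the columns of $E_v$. Directions with $\dot Z_v=0$ give the orthogonality. Directions $\dot E_v=E_v\Xi$ with $\Xi$ lower triangular determine one triangle of the symmetric Gram matrix. This proves (i). Taking traces and summing over the inner nodes, we obtain
$$2\sum_j\omega_j\mathrm{Tr}(P_jM_j)=\sum_{v\text{ inner}}t_vW_v\le TW .\tag{5.3}$$

The definition of $R_\ell$ gives
$$\sum_\ell\beta_\ell\mathrm{Tr}(R_\ell^{-1}V)+\sum_\ell\mathrm{Tr}(R_\ell^{-1}\Sigma_\ell)=pk+\mathrm{Tr}(PM),\tag{5.4}$$
and both sums are nonnegative. By (5.2), $\sigma/\Delta\le\frac32+\mathrm{Tr}(PM)/(2pk)$. Then (5.1) yields $ck_j\psi_j\le\frac12W_j+\frac12\omega_j\mathrm{Tr}(P_jM_j)$. Summing and using (5.3), we get $c(W-2n)\le qW/2$, so $W\le4n$.

By (3.2),
$$\mathrm{Tr}(X_j\dot S)=\omega_j\Big[p\,\mathrm{Tr}(S^{-1}\dot S)+\mathrm{Tr}\Big(\big(\textstyle\sum_\ell\beta_\ell R_\ell^{-1}+\sum_aY_a^TPY_a\big)\dot V\Big)\Big].$$
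If $\dot S\succeq0$, then $\dot V\succeq0$. Hence $X_j\succeq p\omega_jS^{-1}\succeq\frac13S^{-1}$. For $\dot S=S$ we have $\dot V=\alpha V$, and (5.4) gives $\mathrm{Tr}(X_jS_j)\le2\omega_j(pk_j+\mathrm{Tr}(P_jM_j))$. The sum of these bounds is at most $(\frac23+T)W\le4qn$. This proves (ii).

In a frozen subproblem $S=I$. In a free one, stationarity in $y$ is $\mathcal A^*X=\mathcal A^*\bar X$. Since $I-S=\mathcal A(y-y^0)$,
$$\tfrac13\mathrm{Tr}S^{-1}\le\mathrm{Tr}X=\mathrm{Tr}(XS)+\mathrm{Tr}(\bar X(I-S))\le4qn+\varrho\le2\varrho .$$
The upper bound on $S$ holds by construction. ■

The next lemma shows that the ellipsoids fit, up to a constant factor, into every leaf, however small its weight.

**Lemma 5.2** *If $p/\log n$ exceeds a suitable constant, then at every leaf*
$$\tfrac12S\preceq V\preceq2S,\qquad V\preceq\theta_1I,\qquad M\preceq3V .$$
*The eigenvalues of $P$ have logarithms $O(p)$, and $|\Phi_v|/d_v\lesssim p+\log(1/t_v)$ at every inner node.*

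**Proof.** The first claim follows from Lemma 5.1(iii). Let $\Theta=\max_j|\log\sigma_j|$. In this proof, $\mathsf e$ denotes any term of size $O(\log(np))$, with a constant independent of $p$.

We have $\log\theta_\ell=(p/2-\ell)\log2+\frac12\log\sigma+\mathsf e$. By (5.2), $\|\Sigma_\ell\|\lesssim\sqrt{pk}\,\theta_\ell$. By (5.1), $\|R_\ell^{-1}\|\lesssim\sqrt{pk}/\theta_\ell$. Also $R_\ell\preceq2V+\Sigma_\ell$. Hence the logarithms of the eigenvalues of $R_\ell$ and $P$ are at most $(\Theta+p)/2+\mathsf e$ in absolute value.

The minimum of $\|L\|_F^2$ subject to $L+L^T=U$ is $\|U\|_F^2/4$, and $1/(3p)\le\omega_j\le4n$. So the same bound holds for $|\log(Q(x,x)/Q^0(x,x))|$ on $\mathcal Y_v$, and it passes to Schur complements. Lemma 5.1(i) gives $Z_v^T(Q/v)Z_v=\omega_vI$. Since $\det(Q^0/v)=1$,
$$|\Phi_v|/d_v\le(\Theta+p)/4+\tfrac12\log(1/t_v)+\mathsf e .$$

Each of the at most $q$ terms of $\varphi_j$ is therefore bounded by $\Theta+p+\mathsf e$ in absolute value. Now $c\log\sigma_j=\log\psi_j-\log\kappa_j-\varphi_j$ and $1/(3c)\le\psi_j\le4n$. Thus
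$$32q\,\Theta\le q(\Theta+p)+p+\mathsf e,$$
and $\Theta\le p/8$ when $p/\log n$ is large. It follows that $\log\theta_1\ge p/4-\mathsf e$ and $\log\|\Sigma_p\|\le-p/4+\mathsf e$. By Lemma 5.1(iii), $\Sigma_p\preceq V\preceq\theta_1I$ when $p/\log n$ is large. Finally, $M\preceq2V+\Sigma_p\preceq3V$. ■

### 5.2 Technical Results

The next two lemmas concern one leaf. The first bounds its curvature from below. It is the reason for using the power $S^\alpha$ and nonsymmetric matrices $L_a$.

**Lemma 5.3** *For every direction and every unit vector $(\xi_0,\xi)$,*
$$\mathcal Q_j\Big(-\xi_0\dot S+\sum_a\xi_a(\dot L_a+\dot L_a^T)\Big)\lesssim p\,\ddot\Phi_j .$$

**Proof.** By (3.2), (3.3) and $\beta_\ell\ge1$,
$$\ddot\Phi_j\ge\mathrm{Tr}(PB)+2\sum_a\langle J_a,J_a\rangle_j+\sum_a\mathrm{Tr}(PY_aBY_a^T).\tag{5.5}$$
By Lemma A.1(ii), each of $\dot S$ and $\dot V$ can be written as $\Lambda+\Lambda^T$ with $\Lambda V^{-1}\Lambda^T\preceq O(p)B$. Hence $\mathcal Q_j(\dot S)\lesssim p\,\mathrm{Tr}(PB)$.

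Let a subscript $\xi$ denote the linear combination with coefficients $\xi_a$, and take the splitting $\dot V=\Lambda+\Lambda^T$. Since $\dot L_\xi=J_\xi+Y_\xi\Lambda+Y_\xi\Lambda^T$, the matrix
$$J_\xi+Y_\xi\Lambda+\Lambda Y_\xi^T$$
has the same symmetric part as $\dot L_\xi$. We bound its three terms in the form $\langle\cdot,\cdot\rangle_j$. By the Cauchy–Schwarz inequality, the first contributes at most $\sum_a\langle J_a,J_a\rangle_j$ and the second at most $O(p)\sum_a\mathrm{Tr}(PY_aBY_a^T)$.

For the third, $L_\xi V^{-1}L_\xi^T\preceq M\preceq3V$ means that $\|V^{-1/2}L_\xi V^{-1/2}\|^2\le3$. The transpose has the same norm, so $Y_\xi^TV^{-1}Y_\xi\preceq3V^{-1}$. The third term therefore contributes at most $3\,\mathrm{Tr}(P\Lambda V^{-1}\Lambda^T)\lesssim p\,\mathrm{Tr}(PB)$. The claim follows from (5.5). ■

The second lemma shows that the matrices $\Sigma_\ell$ can absorb any perturbation that is small in the relative spectral norm.

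**Lemma 5.4** *Suppose that $\pm\dot S\preceq\iota S$ and $\sum_a\dot L_aV^{-1}\dot L_a^T\preceq\iota^2V$. Then $\dot\Sigma_1,\dots,\dot\Sigma_p$ and $\dot\sigma$ can be chosen so that $\ddot\Phi_j\lesssim p^2\iota^2\nu_j$.*

**Proof.** Put $U_\ell=\beta_\ell\dot V-\dot M$. From Lemma A.1(i), (3.2) and $M\preceq3V$,
$$\pm U_\ell\preceq O(\iota)V,\qquad\beta_\ell B+\ddot M\preceq O(\iota^2)V .\tag{5.6}$$
Set $\Sigma_0=V$. For $\ell\ge2$ we have $R_\ell-R_{\ell-1}=V/p+\Sigma_\ell-\Sigma_{\ell-1}$. Hence, for all $\ell\ge1$,
$$V\preceq pH_\ell,\qquad\text{where }H_\ell:=R_\ell+\Sigma_{\ell-1}.$$
Using $\theta_{\ell-1}=2\theta_\ell$, $V\preceq\theta_1I$, (5.1), (5.2) and the Cauchy–Schwarz inequality, we obtain in turn
$$\sum_\ell\frac{\|\Sigma_{\ell-1}\|_F^2}{\theta_\ell^2}\lesssim pk,\qquad\sum_\ell\mathrm{Tr}(R_\ell^{-1}\Sigma_{\ell-1})\lesssim pk,\qquad\mathrm{Tr}(PV)\lesssim p^2k .\tag{5.7}$$

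Fix $\ell$, and abbreviate $R=R_\ell$, $\Sigma=\Sigma_{\ell-1}$ and $H=H_\ell$. Write $U_\ell=HKH$. By (5.6), $\|H^{1/2}KH^{1/2}\|\le\eta$ with $\eta=O(p\iota)$. Choose $\dot\Sigma_\ell=-\Sigma K\Sigma$. Then
$$\dot R_\ell=RKR+RK\Sigma+\Sigma KR .$$
Since $R\preceq H$ and $\Sigma\preceq H$, the matrices $R^{1/2}KR^{1/2}$, $R^{1/2}K\Sigma^{1/2}$ and $\Sigma^{1/2}K\Sigma^{1/2}$ have spectral norm at most $\eta$. Therefore
$$\|\dot\Sigma_\ell\|_F\le\eta\|\Sigma\|_F,\qquad\|R^{-1/2}\dot R_\ell R^{-1/2}\|_F\le\eta\sqrt k+2\eta\sqrt{\mathrm{Tr}(R^{-1}\Sigma)} .$$
Choose $\dot\sigma$ so that $\dot\Delta=0$. Substituting these bounds, (5.6) and (5.7) in (3.3) gives $\ddot\Phi_j\lesssim p^3k\iota^2$. ■

We now combine the two estimates along the tree. This is the central step of the analysis.

**Lemma 5.5** *Let $\nabla^2F\,h=\sum_j\rho_j$, where the linear forms $\rho_j$ satisfy $|\rho_j(z)|\le W_j\delta_j\|z\|_j$ for all $z$. Put $\delta_v^2=W_v^{-1}\sum_{j\le v}W_j\delta_j^2$. Then*
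$$\|h\|_\star\lesssim\max_v\Gamma_v\delta_v .$$

**Proof.** Call a direction *internal to $v$* if $\dot y$ and all columns of all $\dot E_u$ lie in $\mathcal Y_v$, and its components at leaves outside the subtree of $v$ vanish. Such a direction does not move $Z_u$ for $u>v$. It therefore affects only the functions $F_j$ with $j\le v$.

We construct, from the root downward, directions $z^v$ internal to $v$. At the root we take $h$ itself. Given $z^v$ at an inner node, collect its vector $\dot y$ and the columns of its $\dot E_u$, $u\ge v$, in one matrix $\mathbf E$. Write the rows of $\mathbf E$ owned by $v$ as $Z_v\Xi_v$. Define a direction $g^v$, internal to $v$, as follows.

- The matrix $\mathbf E$ is replaced by $E_v\Xi_v$.
- For $j<v$ and each column $a'$ of an $E_u$ with $u\ge v$, put $\dot L_{ja'}=\sum_a(\Xi_v)_{aa'}L_{ja}$, where $a$ runs over the columns of $E_v$.
- All other $\dot E$ and $\dot L$ vanish. At the leaves $j<v$, the components $\dot\Sigma$ and $\dot\sigma$ are chosen by Lemma 5.4.

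The rows of $z^v-g^v$ owned by $v$ vanish. Hence $z^v-g^v$ is a sum of directions internal to the children $u$ of $v$, and these are the $z^u$.

Because $M\preceq3V$ and $V\preceq2S$, the direction $g^v$ meets the hypothesis of Lemma 5.4 with $\iota=O(\|\Xi_v\|)$. The only inner barrier that it moves is $\Phi_v$, and $\ddot\Phi_v/d_v\le\|\Xi_v\|^2$. Thus
$$\|g^v\|_j\lesssim p\|\Xi_v\|\qquad\text{for every }j<v .\tag{5.8}$$

Let $\xi$ be a unit vector. The vector $\mathbf E\xi-E_v\Xi_v\xi$ lies in $\mathcal Y_v$ and vanishes on the coordinates of $v$. Lemma 5.1(i) and Lemma 5.3, applied to $z^v$, give
$$\omega_v\|\Xi_v\xi\|^2\le Q(\mathbf E\xi,\mathbf E\xi)\lesssim p\sum_{j<v}\omega_j\nabla^2\Phi_j[z^v,z^v]\le pW_v\|z^v\|_v^2 .$$
So $\|\Xi_v\|\lesssim\sqrt{pd_v/t_v}\,\|z^v\|_v$. With (5.8) and the definition of $\Gamma_v$, this yields
$$\Gamma_u\|g^v\|_u\lesssim\Gamma_v\|z^v\|_v\qquad\text{for all }u<v .\tag{5.9}$$

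Now let $u$ be any node. The directions $h$ and $z^u+\sum_{v>u}g^v$ differ by directions internal to nodes incomparable with $u$. They therefore act identically on all $F_j$ with $j\le u$. Testing the equation for $h$ against $z^u$, we find
$$\sum_{j\le u}\nabla^2F_j\Big[z^u+\sum_{v>u}g^v,\ z^u\Big]=\sum_{j\le u}\rho_j(z^u)\le W_u\delta_u\|z^u\|_u .$$
By Lemma 3.3(i), $\|z^u\|_u\lesssim\delta_u+\sum_{v>u}\|g^v\|_u$. The same bound then holds for $\|h\|_u$. Multiplying by $\Gamma_u$ and using (5.9),
$$\Gamma_u\big(\|z^u\|_u+\|h\|_u\big)\lesssim\Gamma_u\delta_u+\sum_{v>u}\Gamma_v\|z^v\|_v .$$
Induction over the at most $T+1$ levels completes the proof. ■

Distances from a center $\zeta^*$ are measured in the norm at $\zeta^*$.

**Lemma 5.6** *There is a constant $\delta_0>0$ with the following properties.*

*(i) If $\|\zeta-\zeta^*\|_\star\le\delta_0$, then the Newton iterate $\zeta^+$ is in the domain and $\|\zeta^+-\zeta^*\|_\star\le\|\zeta-\zeta^*\|_\star^2/(4\delta_0)$.*

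*(ii) Under the same assumption, $\|S^{1/2}(X(\zeta)-X(\zeta^*))S^{1/2}\|_F\le n^{O(1)}\|\zeta-\zeta^*\|_\star$.*

*(iii) Suppose that $|\nabla\Psi(\zeta)[h]|\le\eta\|h\|_\zeta$ for all $h$, and that $\Gamma\eta/\sqrt t$ is below a suitable constant. Then the center exists and $\|\zeta-\zeta^*\|_\star\lesssim\Gamma\eta/\sqrt t$.*

**Proof.** Let $e=\zeta-\zeta^*$, $e^+=\zeta^+-\zeta^*$ and $\mathcal H=\nabla^2F$. Then
$$\mathcal H(\zeta^*)e^+=\int_0^1\big(\mathcal H(\zeta)-\mathcal H(\zeta^*+se)\big)e\,ds+\big(\mathcal H(\zeta^*)-\mathcal H(\zeta)\big)e^+ .$$
By Lemma 3.3(ii), Lemma 5.5 applies with $\delta_j\lesssim\|e\|_\star(\|e\|_j+\|e^+\|_j)$. Hence $\|e^+\|_\star\lesssim\|e\|_\star(\|e\|_\star+\|e^+\|_\star)$, which gives (i).

For (ii), regard the $S_j$ as independent variables. The proof of Lemma 3.3 is unchanged. Let $h$ move only $S$, with $\|S^{-1/2}\dot SS^{-1/2}\|_F\le1$. By (3.3), (5.6) and (5.7), $\|h\|_{\zeta^*}\le n^{O(1)}$. Integrating the Hessian along the segment gives
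$$|\mathrm{Tr}((X(\zeta)-X(\zeta^*))\dot S)|\lesssim\|e\|_{\zeta^*}\|h\|_{\zeta^*},$$
and (ii) follows from (3.6).

For (iii), (3.6) and Lemma 3.3 show that the ellipsoid $\|h\|_\zeta\le5\eta$ lies in the domain, and that $\mathcal H\succeq\frac12\mathcal H(\zeta)$ on it. On its boundary, $\Psi\ge\Psi(\zeta)-5\eta^2+\frac{25}4\eta^2$. So the minimizer lies in the ellipsoid, and (3.6) applies again. ■

**Proposition 5.7** *Let $\delta$ be a sufficiently small constant. Suppose that one of the path-following runs in steps (2)–(4) starts within distance $\delta_0$ of its first center. Then all of its centers exist, and it takes $O(\Gamma\log n)$ Newton steps. It ends within distance $n^{-a}$ of its last center, for any prescribed constant $a$.*

**Proof.** By the implicit function theorem, the center depends smoothly on the parameter near any value at which it exists.

In steps (3) and (4), its derivative $\zeta'$ with respect to $\log\lambda$ satisfies $\nabla^2F\,\zeta'=\nabla F$. By Lemma 3.3(i), Lemma 5.5 applies with $\delta_j=O(1)$. Hence $\|\zeta'\|_\star\lesssim\Gamma$.

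In step (2), put $\chi=t\Phi_v/d_v$. The derivative of $F_j$ with respect to $\log t$ is $W_j\chi$, and its gradient is $h\mapsto k_j\dot\psi_j\chi+W_j\dot\chi$. Here $|\dot\chi|\le\sqrt t\,\|h\|_j$, and Lemma 5.2 gives $|\chi|\lesssim tp+\sqrt t$. Thus $\delta_j\lesssim\sqrt t(1+p\sqrt t)$. Since every $\Gamma_u$ is at most $\Gamma/\sqrt t$, the derivative of the center with respect to $\log t$ satisfies $\|\zeta'\|_\star\lesssim\Gamma(1+p\sqrt t)$.

In both cases, one update moves the center by $O(\delta)$. By Lemma 3.3(ii) and the bound on $\chi$, it changes the norm by a factor $1+O(\delta)$. In particular, the centers stay in a compact subset of the domain during the update, so the path continues.

A Newton step reduces a distance of at most $\delta_0$ to at most $\delta_0/4$. For small $\delta$, the distance after the next update is again at most $\delta_0$. The number of updates is $O(\Gamma(\log(n/t_0)+p))=O(\Gamma\log n)$. The final accuracy follows from the quadratic convergence in Lemma 5.6(i). ■

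It remains to connect consecutive runs.

**Lemma 5.8** *Let $t_0=n^{-a_0}$ with a sufficiently large constant $a_0$, and let $a$ in Proposition 5.7 be sufficiently large compared with $a_0$. Then every run starts within distance $\delta_0$ of its first center.*

**Proof.** *Step (2).* Call the quantities before the activation of $v$ *old*. The old points are close to their centers, so the bounds on weights and eigenvalues in Lemmas 5.1 and 5.2 hold for them up to constant factors. For large $a$, the old gradient has dual Hessian norm at most $t_0$.

Let $M^\circ$ be the contribution of the new columns to $M$. By (4.2), $2\sum_j\omega_j\mathrm{Tr}(P_jM_j^\circ)=t_0W_v$, with old $\omega_j$, $P_j$ and $W_v$. Hence $\mathrm{Tr}(P_jM_j^\circ)\lesssim t_0np$. The determinant estimate in the proof of Lemma 5.2 gives $|\Phi_v|/d_v\lesssim p+\log(1/t_0)$. Activation therefore changes each $R_\ell$ (in the semidefinite order), each $\psi_j$ and each $W_u$ by a factor $1+O(\eta)$, where
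$$\eta=t_0\big(np+\log(1/t_0)\big).$$
In particular, the new point is in the domain.

With $y$ frozen, $\dot\Phi_j=-\sum_\ell\mathrm{Tr}(R_\ell^{-1}\dot R_\ell)-pk\dot\Delta/\Delta$. In (3.4), replace the coefficients $\psi_j$, $W_u$ and $R_\ell^{-1}$ by their old values. By (3.3) and Lemma 3.3(i), the error is
$$O(\eta)\sum_jW_j\|h\|_j\lesssim\eta\sqrt n\,\|h\|_\zeta .$$
After this replacement, the terms of the new columns add up to
$$\sum_aQ(x_a,\dot x_a)-\frac{t_0W_v}{d_v}\mathrm{Tr}(Z_v^{-1}\dot Z_v),$$
which is zero by construction. What remains is the old gradient applied to the old components of $h$. The old Hessian norm of these components is $O(\|h\|_\zeta)$. This follows from (3.3) and the inequality
$$\|R_\ell^{-1/2}\dot M^\circ R_\ell^{-1/2}\|_F^2\le2\,\mathrm{Tr}(R_\ell^{-1}M^\circ)\,\mathrm{Tr}(R_\ell^{-1}\ddot M).$$
By Lemma 5.6(iii), the distance from the new center is $O(\Gamma\eta\sqrt{n/t_0})$. Since $\Gamma\le n^{O(1)}$, this is at most $\delta_0$ for large $a_0$.

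*Step (3).* Let $\zeta^*$ be the last frozen center of the root. By Lemma 5.6(ii), $\|\hat X-X(\zeta^*)\|_F\le n^{O(1)-a}$. Lemma 5.1(ii) then gives $\hat X\succeq0$ and $\mathrm{Tr}\hat X\le5qn$. Thus all matrices $\bar X$ in steps (3) and (4) are admissible. For $\bar X=\hat X$, the gradient at $\zeta^*$ is $h\mapsto\mathrm{Tr}((\hat X-X(\zeta^*))\dot S)$. Since $\|S^{-1/2}\dot SS^{-1/2}\|_F\lesssim\|h\|_\zeta$, Lemma 5.6(iii) applies for large $a$.

*Step (4).* At the last center of step (3), the gradient for $\bar X=t_0X^0$ is $h\mapsto t_0\mathrm{Tr}((X^0-\hat X)\dot S)$. Its dual Hessian norm is $O(t_0\varrho n)$, and Lemma 5.6(iii) applies once more. ■

### 5.3 Polynomial Complexity

**Theorem 5.9** *Fix $T\ge1$ and $0<\tau\le1/(25(T+1))$. Let $(\mathcal P)$ and $(\mathcal D)$ have the structure of Section 2, let $(X^0,y^0,S^0)\in\mathcal N_\infty^-(1-\tau)$, and let $0<\epsilon<\mathrm{Tr}(X^0S^0)$. Then all outer iterates of Algorithm 1 lie in $\mathcal N_\infty^-(1-\tau)$, and each outer iteration divides the duality gap by at least $n$. The algorithm stops with $\mathrm{Tr}(XS)\le\epsilon$ after*
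$$O\Big(\sqrt{n_*}\,\log^{(3T+1)/2}n\,\log\frac{n\,\mathrm{Tr}(X^0S^0)}{\epsilon}\Big)$$
*Newton steps.*

**Proof.** An outer iteration consists of at most $T+2$ successive runs. By Proposition 5.7 and Lemma 5.8, it takes $O(\Gamma\log n)$ Newton steps.

Consider its end, where $\lambda=5qn^2$. The exact center satisfies $\mathcal A^*X(\zeta^*)=\lambda b$. The projection $\tilde X$ in step (5) is therefore no farther from $X(\zeta^*)$ than $X(\zeta)$ is. For large $a$, Lemmas 5.1(ii) and 5.6(ii) give
$$\mathcal A^*\tilde X=\lambda b,\qquad\tilde X\succeq\tfrac14S^{-1},\qquad\mathrm{Tr}(\tilde XS)\le5qn .$$

Let $S'$ be the original slack and $S''=(\varrho I-S')/(\varrho-1)$. We have $\lambda b^T(y^0-y)=\mathrm{Tr}(\tilde X(S-I))\le5qn$. Hence $\mathrm{Tr}(X^0S')=1+b^T(y^0-y)\le2$, and so $S'\preceq(2n/\tau)I$. It follows that $S''\succeq\frac12I$ and $\mathrm{Tr}X''\le10qn$. By the choice of $\varrho$,
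$$\frac{X''}{\varrho-1}\preceq\frac{10qn}{\varrho-1}\cdot\frac{2n}\tau\,(S')^{-1}=\frac1{20}(S')^{-1}.$$

By (3.1), the matrix $X^+=(X'-X''/(\varrho-1))/\lambda$ satisfies the original primal equations. Moreover,
$$X^+\succeq\frac1{5\lambda}(S')^{-1},\qquad\mathrm{Tr}(X^+S')\le\frac{5qn}\lambda=\frac1n .$$
Thus $\lambda_{\min}(X^+S')\ge\mu_g/(25q)\ge\tau\mu_g$, and the scaled gap has fallen from $1$ to at most $1/n$. The number of outer iterations is at most $\lceil\log(\mathrm{Tr}(X^0S^0)/\epsilon)/\log n\rceil$, which gives the bound. ■

**Corollary 5.10** *Under the assumptions of Theorem 5.9, consider a two-stage stochastic SDO problem with $d$ first-stage variables, or a block-angular problem with $d$ linking equations. If it has $N$ blocks of order at most $k$, then Algorithm 1 takes*
$$O\Big(\sqrt{dk}\,\log^2(Nk)\,\log\frac{Nk\,\mathrm{Tr}(X^0S^0)}{\epsilon}\Big)$$
*Newton steps, whatever the number of local variables or local equations in each block.*

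The bound in the abstract follows in the same way from $n_*\le k\,d_1\cdots d_T$.

## 6 Conclusions and Further Works

For SDO on trees of fixed depth, the number of Newton steps needs to depend only polylogarithmically on the number of scenarios. Proposition 3.1 shows that no polygonal path confined to the small neighborhood has this property.

The result has three limitations. It improves on the classical bound only when $n_*$ is smaller than $n$ by a polylogarithmic factor. The constants are large and depend on $T$. The Newton systems are lifted, so we claim no improvement over the best sequential running times for small treewidth.

We do not know whether the product $k\,d_1\cdots d_T$ can be replaced by a sum. We also do not know whether a comparable bound can be reached with the Newton system of the original size, for instance with the two directions of [11].

## APPENDIX

## A Some Properties of Fractional Powers

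**Lemma A.1** *Let $p\ge2$, $S\succ0$, $V=S^{1-1/p}$ and $B=-\ddot V$, where $S$ moves along a line with $\pm\dot S\preceq\iota S$.*

*(i) $\pm\dot V\preceq\iota V$, $0\preceq B\preceq2\iota^2V$ and $\pm\dot B\preceq3\iota B$. If $\dot S\succeq0$, then $\dot V\succeq0$.*

*(ii) If $\|S\|\le2^p$, then each of $\dot S$ and $\dot V$ can be written as $\Lambda+\Lambda^T$ with $\Lambda V^{-1}\Lambda^T\preceq O(p)B$.*

**Proof.** Let $G=r(rI+S)^{-1}$ and $\kappa=\sin(\pi/p)/\pi$, so that $2/(\pi p)\le\kappa\le1/p$. Let $d\mathfrak m=\kappa r^{-1-1/p}dr$ on $(0,\infty)$. The integral formula for fractional powers gives
$$V=\int GS\,d\mathfrak m,\qquad\dot V=\int G\dot SG\,d\mathfrak m,\qquad B=2\int G\dot S(rI+S)^{-1}\dot SG\,d\mathfrak m,$$
$$\dot B=-6\int G\dot S(rI+S)^{-1}\dot S(rI+S)^{-1}\dot SG\,d\mathfrak m .$$
Part (i) follows from $GSG\preceq GS$, $\dot S(rI+S)^{-1}\dot S\preceq\iota^2S$ and $\pm\dot S\preceq\iota(rI+S)$.

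For (ii), let $G'=\partial_rG=S(rI+S)^{-2}$ and
$$\Lambda=\int_0^\infty f(r)\,G\dot SG'\,dr,\qquad\text{so that}\qquad\Lambda+\Lambda^T=\int_0^\infty f(r)\,\partial_r(G\dot SG)\,dr .$$
For $f=1$ the last integral is $\dot S$. For $f=\kappa p\,r^{-1/p}$, integration by parts shows that it is $\dot V$.

Assume that $S=\mathrm{diag}(s_i)$. Fix a vector $x$ and put $z(r)=(rI+S)^{-1/2}\dot SGx$. Then $x^TBx=2\int\|z\|^2d\mathfrak m$. By the Cauchy–Schwarz inequality,
$$(V^{-1/2}\Lambda^Tx)_i^2\le\frac1\kappa\int_0^\infty\frac{f(r)^2(rs_i)^{1+1/p}}{(r+s_i)^3}\,dr\cdot\int z_i^2\,d\mathfrak m .$$
Substitute $r=s_iu$. The first integral is $O(s_i^{2/p})=O(1)$ for the first choice of $f$, and $O(1)$ for the second. Summing over $i$ proves (ii). ■

**Proof of Lemma 3.2.** The claims are standard for $-\log\det Z_v$, and so are the corresponding facts for the terms $-\log\det S$ and $-k\log\Delta$. It remains to treat $-\log\det R_\ell$.

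By (3.2) and Lemma A.1, $-\ddot R_\ell=\beta_\ell B+\ddot M\succeq0$. Hence the domain and $\Phi_j$ are convex. Since $R_\ell\preceq2V+\Sigma_\ell$ stays bounded on bounded sets, $\Phi_j$ tends to infinity at the boundary. Counting $-pk\log\Delta$ and $-p\log\det S$ as $p$ terms each, $\Phi_j$ is a sum of $3p$ functions $f$ with $\dot f^2\le k\ddot f$. Therefore $\dot\Phi_j^2\le3pk\,\ddot\Phi_j$.

Let $\iota=\|S^{-1/2}\dot SS^{-1/2}\|$. From $\dot Y_a=J_aV^{-1}$ and $\dot J_a=Y_aB-J_aV^{-1}\dot V$ we obtain
$$\dddot M=\sum_a\Big(-6J_aV^{-1}\dot VV^{-1}J_a^T+Y_a\dot BY_a^T+3Y_aBV^{-1}J_a^T+3J_aV^{-1}BY_a^T\Big).$$
By Lemma A.1(i), the first two terms sum to a matrix between $\pm3\iota\ddot M$. So do the last two, because
$$|x^TY_aBV^{-1}J_a^Tx|\le\sqrt2\,\iota\,\|B^{1/2}Y_a^Tx\|\,\|V^{-1/2}J_a^Tx\|\le\frac\iota2\,x^T\big(Y_aBY_a^T+2J_aV^{-1}J_a^T\big)x .$$
Thus $\pm\dddot R_\ell\preceq-6\iota\ddot R_\ell$.

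Put $a_\ell=\|R_\ell^{-1/2}\dot R_\ell R_\ell^{-1/2}\|_F$ and $b_\ell=-\mathrm{Tr}(R_\ell^{-1}\ddot R_\ell)$. The second derivative of $-\log\det R_\ell$ is $a_\ell^2+b_\ell$. The third is at most $6\iota b_\ell+3a_\ell b_\ell+2a_\ell^3$ in absolute value. Since $\iota$ and $a_\ell$ are at most $\ddot\Phi_j^{1/2}$, summation gives $|\dddot\Phi_j|\le9\ddot\Phi_j^{3/2}$. ■
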